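\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{How often can a better job reverse\\ the order of annuitization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations by Gao, Hyndman, Pirvu and Jevti\'c suggest that labor income makes poor retirees annuitize earlier and rich retirees later. We ask how many times the order in which two retirees annuitize can reverse, on a given market path, as their common initial wealth varies. The setting is a Black--Scholes market with constant mortality and a common borrowing limit. For utilities that are bounded above and satisfy a threshold condition, there is at most one reversal if the better job lowers Arrow--Pratt risk aversion over net spending. We then give sharp bounds for Cobb--Douglas utility, with risk aversion above one and higher after annuitization than before. A higher cap on hours produces at most one reversal. An increase in the wage, with or without a higher cap, produces at most three. An explicit inequality decides whether three occur for some market and annuity utility. For a pure raise, this happens exactly when the cap is positive and below the consumption share and the raise is below an explicit size. When there is one reversal and the borrowing limit binds, the critical wealth is random, and we find its law.
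\end{abstract}

\noindent\textbf{Keywords:} Optimal stopping; Annuitization; Labor income; Single crossing; Comparative risk aversion; Borrowing constraint.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary: 91G05, 60G40; Secondary: 93E20, 91B16

\section{Introduction}

Many people keep earning after retirement age. OECD figures quoted by Gao, Hyndman, Pirvu and Jevti\'c \cite{GHPJ} put the 2020 participation rate at ages 65 and over at 13.8\% in Canada and 35.5\% in Korea. In their model a retiree consumes, invests and works up to a cap on hours, until she stops working and converts her wealth into an annuity. A better job acts on this date in two ways: it raises the wealth at which she wants to stop, and it helps her to reach that wealth. The simulations in \cite{GHPJ} indicate a critical initial wealth below which the second effect wins. That paper does not prove that such a level exists, and does not ask whether there can be several.

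This is our question. Two retirees start with the same wealth and face the same market path, and one has a better job. As their initial wealth varies, how many times can the identity of the first annuitant change?

The solution method for a single retiree is well established. Karatzas and Wang \cite{KW} developed duality for utility maximization with stopping. He and Pag\`es \cite{HP} and El Karoui and Jeanblanc-Picqu\'e \cite{EJ} treated borrowing constraints through a monotone multiplier. Farhi and Panageas \cite{FP}, Choi, Shim and Shin \cite{CSS} and Dybvig and Liu \cite{DL} solved voluntary retirement problems, and Gerrard, H{\o}jgaard and Vigna \cite{GHV} solved an annuitization problem without labor. Jeon and Koo allow general utilities, both without \cite{JK1} and with \cite{JK2} a borrowing constraint. Birungi and Hyndman add other mortality laws \cite{BH1} and habits \cite{BH2} to the annuitization model.

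The closest comparison results concern stopping boundaries. Jeon and Koo \cite[Proposition 4.1]{JK1} show that the wealth threshold increases with income. Jang, Xu and Zheng \cite[Proposition 16]{JXZ} show that the marginal utility boundary is monotone in income and labor cost. Ha, Jeon and Ok \cite{HJO} study the effect of a bound on leisure numerically. An ordering of boundaries does not order the stopping times at equal initial wealth, because the job also changes the wealth process and the initial marginal utility. The effect of flexible labor on risk taking is studied by Bodie, Merton and Samuelson \cite{BMS} and Gollier \cite{Go}. Xia \cite{Xia} compares the portfolios of investors ordered in the sense of Pratt \cite{Pr}. We know of no earlier bound on the number of reversals.

The contributions are as follows. For general utilities satisfying Assumption \ref{ass}, Theorem \ref{count} bounds the number of reversals by a static property of the ratio of marginal utilities. The mechanism is the variation diminishing property of second order equations, a classical idea (see Karlin \cite{Ka}). Theorem \ref{critical} identifies the critical wealth when there is one reversal. It is deterministic under free borrowing and has an explicit law under a binding limit. This proves, path by path, the crossing observed in \cite{GHPJ}.

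For the Cobb--Douglas model of \cite{GHPJ}, under that paper's threshold condition, Theorem \ref{main} shows that hours and wages behave differently. A higher cap on hours reverses the order at most once. A higher wage can reverse it three times and never more, and we determine exactly which pairs of jobs allow three. Theorem \ref{every} shows that three reversals occur, for suitable preferences and jobs, in every market in which an unconstrained retiree reaches her threshold almost surely.

\section{Economic background}

There is a bank account with rate $r>0$ and a stock with drift $\mu$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Let $\theta=(\mu-r)/\sigma>0$. Death occurs independently at rate $\delta>0$, and as in \cite{GHPJ} it enters through the discount rate $\rho=r+\delta$. We call $(r,\theta,\delta)$ the \emph{market}. All annuitization times are planned dates, which apply if the retiree is still alive.

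A \emph{job} is a wage $w>0$ and a cap $\bar b\in[0,1)$ on the labor rate. Its maximal income is $m=w\bar b$. Consumption $c$ and labor $b$ affect wealth only through the \emph{net spending} $s=c-wb$:
\[
dX_t=\big(rX_t+(\mu-r)\pi_t-s_t\big)dt+\sigma\pi_t\,dB_t,\qquad X_0=x .
\]
If $U_1(c,l)$ is the utility of consumption and leisure, the utility of net spending is
\begin{equation}\label{indirect}
u(s)=\max\{U_1(s+wb,1-b):\ 0\le b\le\bar b,\ s+wb>0\},\qquad s>-m .
\end{equation}
Let $A(x)$ be the lifetime utility of the annuity bought with wealth $x$. The retiree maximizes
\[
J=\E\Big[\int_0^\tau e^{-\rho t}u(s_t)\,dt+e^{-\rho\tau}A(X_\tau)\one_{\{\tau<\infty\}}\Big].
\]
She may borrow up to a limit $L\in[0,\infty]$. The closed-form solution of \cite{GHPJ} corresponds to $L=\infty$, and $L=0$ forbids borrowing.

\begin{defn}[Admissible plan]
A plan consists of a stopping time $\tau\le\infty$ and progressively measurable processes $s>-m$ and $\pi$, with $|s|+\pi^2$ locally integrable in time. It is admissible if $X_t\ge-\min\{L,m/r\}$ up to time $\tau$, and $X_\tau>0$ on $\{\tau<\infty\}$.
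\end{defn}

We call $x$ \emph{feasible} if $x\ge-L$ and $x>-m/r$. The supremum of $J$ over admissible plans is denoted by $V(x)$.

\section{The comparison problem and dual approach}

\subsection{Conjugate utilities and the annuitization time}

Put $S=(u')^{-1}$ and $I=(A')^{-1}$, and define the conjugates
\[
G(y)=\sup_s\,[u(s)-ys],\qquad g(y)=\sup_x\,[A(x)-yx],
\]
so that $G'=-S$ and $g'=-I$. Let $\mathcal L=\delta y\partial_y+\frac12\theta^2y^2\partial_{yy}$. Let $n_1>1$ and $n_2<0$ be the roots of $n(t)=\frac12\theta^2t(t-1)+\delta t-\rho$. The gain from waiting is measured by
\[
\bar U=G+(\mathcal L-\rho)g,\qquad F(\eta)=\int_\eta^\infty\bar U(y)\,y^{-n_1-1}dy .
\]

\begin{assumption}[Threshold regime]\label{ass}
(i) The utilities are negative, $u\in C^1(-m,\infty)$, $A\in C^2(0,\infty)$ and $A''<0$. Both $u'$ and $A'$ decrease strictly from $\infty$ to $0$.

(ii) For some $z>0$, $\bar U$ is negative on $(0,z)$ and positive on $(z,\infty)$. Moreover $\bar U(y)=O(y)$ as $y\to\infty$, and $F$ takes a negative value.
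\end{assumption}

This assumption is in force throughout. Lemma \ref{CD} verifies it for the model of \cite{GHPJ}. We measure the state by the logarithmic distance $d$ of marginal utility from its stopping boundary. The relevant operator is then
\[
\mathcal AZ=\tfrac12\theta^2Z''+(\delta+\tfrac12\theta^2)Z'-rZ .
\]
Let $W_t=\theta B_t+(\frac12\theta^2-\delta)t$. Its first passage time and its first rally time are
\[
T(d)=\inf\{t:W_t\ge d\},\qquad R(d)=\inf\{t:W_t-\min_{t'\le t}W_{t'}\ge d\},\qquad R(\infty)=\infty .
\]
For finite $d$, $R(d)$ is a.s.\ finite, and so is $T(d)$ when $\delta\le\theta^2/2$. Intervals are always understood to omit an infinite endpoint.

\begin{lemma}[Optimal annuitization time]\label{solve}
There are $y^*\in(0,z)$, $\bar d\in(0,\infty]$ and a $C^1$ function $v$ with $v=g$ on $(0,y^*]$ and
\[
(\mathcal L-\rho)v+G=0,\quad v>g\qquad\text{on }(y^*,y^*e^{\bar d}\,].
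\]
The wealth profile $\X(d)=-v'(y^*e^d)$ satisfies
\begin{equation}\label{profile}
\mathcal A\X(d)=-S(y^*e^d),\qquad \X(0)=x^*:=I(y^*),\qquad \X'<0\ \text{ on }[0,\bar d).
\end{equation}
If $L\ge m/r$, then $\bar d=\infty$, $\X(\infty)=-m/r$, and $y^*$ is the only zero of $F$. If $L<m/r$, then $\bar d<\infty$, $\X(\bar d)=-L$ and $\X'(\bar d)=0$.

For feasible $x$ let $d(x)=\X^{-1}(x\wedge x^*)$. An optimal plan exists, and every optimal plan annuitizes a.s.\ at
\begin{equation}\label{time}
\tau(x)=T(d(x))\wedge R(\bar d).
\end{equation}
\end{lemma}
\noindent The proof is in Appendix \ref{pf:solve}.

\medskip
Solutions of this form are known \cite{GHPJ,JK1,JK2}. We include a proof because we need an arbitrary limit $L$ and the uniqueness of the stopping time. We always use the version \eqref{time}, which is defined for all $x$ at once.

\subsection{Counting reversals}

Consider retirees $0$ and $1$ who share the market, the annuity utility $A$ and the limit $L$. Their other data carry subscripts. Retiree $1$ has the \emph{better job}:
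\[
m_1\ge m_0,\qquad u_1\ge u_0\ \text{ on }(-m_0,\infty).
\]
Initial wealth ranges over the values feasible for retiree $0$, which are also feasible for retiree $1$.

\begin{defn}[Reversals]
Retiree $i$ is \emph{first} at $x$ if $\tau_i(x)<\tau_{1-i}(x)$. On a given path, the number of reversals $N$ is the supremum of the integers $n$ for which the first retiree alternates along some increasing sequence of $n+1$ wealth levels. If nobody is ever first, $N=0$.
\end{defn}

Put $\Lambda=u_1'/u_0'$. This ratio is nondecreasing exactly when $u_1$ is less risk averse than $u_0$ in the Arrow--Pratt sense.

\begin{theorem}[Number of reversals]\label{count}
Suppose that $(-m_0,\infty)$ is a finite union of intervals on each of which $\Lambda$ is monotone, and that $\Lambda$ is nondecreasing on all but $j$ of them. Then $N\le2j+1$ almost surely. If $j=0$, every wealth at which retiree $1$ is first lies below every wealth at which retiree $0$ is first.
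\end{theorem}
\noindent The proof is in Appendix \ref{pf:count}.

\medskip
The bound does not depend on the market, the annuity or the borrowing limit. To obtain exactly one reversal we need the better job to make a difference. Call it \emph{effective} if
\[
m_1>m_0,\qquad x_1^*>x_0^*,\qquad\text{and either }\ \bar d_1<\bar d_0\ \text{ or }\ \bar d_1=\bar d_0=\infty .
\]
For $L=\infty$ this follows from $m_1>m_0$. Indeed $G_1\ge G_0$, strictly for large $y$, so $F_1>F_0$ and $y_1^*<y_0^*$.

\begin{theorem}[Critical wealth]\label{critical}
Suppose that $\Lambda$ is nondecreasing and the better job is effective. Then $\X_1-\X_0$ has exactly one zero $\hat d$. Put $\hat x=\X_0(\hat d)$ and
\[
\hat X=\begin{cases}\hat x,&\bar d_1=\infty,\\
\max\{\hat x,\X_0(\Xi)\},&\bar d_1<\infty,\end{cases}
\qquad\text{where }\ \Xi=\max_{t\le R(\bar d_1)}W_t .
\]
Almost surely, at every $x<x_1^*$ for which $\tau_0(x)\wedge\tau_1(x)<\infty$, retiree $1$ is first if $x<\hat X$ and retiree $0$ is first if $x>\hat X$. If $\bar d_1<\infty$ and $x>\hat x$, then
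\begin{equation}\label{law}
\mathbb P\big(\tau_1(x)<\tau_0(x)\big)=\mathbb P(\hat X>x)=\frac{e^{\zeta d_0(x)}-1}{e^{\zeta\bar d_1}-1},\qquad \zeta=1-\frac{2\delta}{\theta^2}.
\end{equation}
For $\zeta=0$ the fraction is read as $d_0(x)/\bar d_1$.
\end{theorem}
\noindent The proof is in Appendix \ref{pf:critical}.

\medskip
With free borrowing, the order is therefore known at time zero. With a binding limit, a sufficiently deep market fall puts retiree $1$ first even at wealth between $\hat x$ and $x_0^*$.

The next corollary gives a class of preferences for which longer hours lower risk aversion. The static comparison behind it is of the kind studied in \cite{Go}.

\begin{corollary}[Longer hours]\label{hours}
Let $w_1=w_0=w$ and $\bar b_1>\bar b_0$. Let the common utility $U_1$ be $C^2$ and strictly concave, with $\partial_cU_1>0>\partial_{cc}U_1$ and with the maxima in \eqref{indirect} attained. Suppose that $-\partial_cU_1/\partial_{cc}U_1$, evaluated at $(s+wb,1-b)$, is nondecreasing in $b$. Then $\Lambda$ is nondecreasing, so $N\le1$ almost surely.
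\end{corollary}
\noindent The proof is in Appendix \ref{pf:hours}.

\medskip
The monotonicity hypothesis holds when $U_1$ is additively or multiplicatively separable and has decreasing absolute risk aversion in consumption.

\subsection{Cobb--Douglas utility}

We now take the preferences of \cite{GHPJ}:
\[
U_1(c,l)=\frac{(c^\alpha l^\beta)^{1-p_1}}{1-p_1},\qquad A(x)=\nu\,\frac{(kx)^{1-p_2}}{\rho(1-p_2)} .
\]
Here $\alpha,\beta>0$ and $p_1,p_2>1$. The constant $k$ is the annuity rate, and $\nu>0$ is the weight called the leverage ratio in \cite{GHPJ}. Set
\[
a=\frac{\alpha(p_1-1)}{1+\alpha(p_1-1)},\qquad p=\frac{(\alpha+\beta)(p_1-1)}{1+(\alpha+\beta)(p_1-1)},\qquad q=\frac{p_2-1}{p_2}.
\]
We assume the threshold condition of \cite{GHPJ},
\begin{equation}\label{regime}
a<q,\qquad\text{that is,}\qquad p_2>1+\alpha(p_1-1).
\end{equation}
Since $g$ is a negative multiple of $y^q$ and $n(q)<0$, we can write
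\begin{equation}\label{K}
\bar U(y)=G(y)+Ky^q,\qquad g(y)=-Ky^q/|n(q)| .
\end{equation}
As $\nu$ varies, $K$ takes every positive value. At marginal utility $y$ and labor rate $b$, consumption and the reservation wage are
\[
c(y,b)=(y/\alpha)^{a-1}(1-b)^{-a\beta/\alpha},\qquad P(y,b)=\frac{\beta\,c(y,b)}{\alpha(1-b)} .
\]
The function $P$ increases in $b$ and decreases in $y$.

\begin{lemma}[Spending and risk tolerance]\label{CD}
Under \eqref{regime}, Assumption \ref{ass} holds for every job $(w,\bar b)$, and
\begin{align}
G_{w,\bar b}(y)&=-\frac{y\,c(y,0)}a+y\int_0^{\bar b}\big(w-P(y,b)\big)^+db,\label{G}\\
S_{w,\bar b}(y)&=c(y,0)-\int_0^{\bar b}\big(w-aP(y,b)\big)\one_{\{P(y,b)<w\}}\,db.\label{S}
\end{align}
Thus $G$ is nondecreasing and $S$ is nonincreasing in $w$ and in $\bar b$. For $\lambda>0$ and $\omega=\lambda^{a-1}$,
\begin{equation}\label{scale}
G_{\omega w,\bar b}(\lambda y)=\lambda^aG_{w,\bar b}(y),\qquad S_{\omega w,\bar b}(\lambda y)=\omega S_{w,\bar b}(y).
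\end{equation}
Let $\tilde s=\alpha w/\beta$ and $\bar s=\tilde s(1-\bar b)-m$. The risk tolerance $\T=-u'/u''$ is
\begin{equation}\label{tol}
\T(s)=\begin{cases}(1-a)(s+m),&-m<s<\bar s\quad\text{(capped hours)},\\
(1-p)(s+w),&\bar s<s<\tilde s\quad\text{(flexible hours)},\\
(1-a)s,&s>\tilde s\quad\text{(no work)}.\end{cases}
\end{equation}
\end{lemma}
\noindent The proof is in Appendix \ref{pf:CD}.

\medskip
Risk tolerance drops discontinuously when hours reach the cap. A raise can put the retiree at the cap at a level of spending where her hours were flexible before. The better job can then make her locally more risk averse. The exact condition for this turns out to be
\begin{equation}\label{star}
\bar b_0>0\quad\text{and}\quad m_1-m_0<\min\Big\{\frac\alpha\beta\big[w_1(1-\bar b_1)-w_0(1-\bar b_0)\big],\ (1-p)\,w_0(1-\bar b_0)\Big\}.
\end{equation}

\begin{theorem}[One reversal or three]\label{main}
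Let both retirees have the same Cobb--Douglas preferences, satisfying \eqref{regime}. Let $w_1\ge w_0$, $\bar b_1\ge\bar b_0$ and $m_1>m_0$.
\begin{itemize}
\item[(i)] In every market and for every $L$, $N\le3$ almost surely. If \eqref{star} fails, then $\Lambda$ is nondecreasing and $N\le1$ almost surely.
\item[(ii)] Either the better job is effective, or $\tau_1\equiv\tau_0$. The second case requires $w_1=w_0$ and $L<m_0/r$.
\item[(iii)] Suppose that the better job is effective, and that $\delta\le\theta^2/2$ or $L<m_1/r$. Then $N$ is odd almost surely. If moreover $L=0$ or $L\ge m_1/r$, retiree $1$ is first at every feasible $x\le0$.
\item[(iv)] If \eqref{star} holds, there are a market, an exponent $p_2$ satisfying \eqref{regime} and a leverage ratio for which $N=3$ almost surely when $L=\infty$.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix \ref{pf:main}.

\medskip
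Condition \eqref{star} always fails when only the cap is raised. When only the wage is raised, it reads
\begin{equation}\label{raise}
0<\bar b<\frac{\alpha}{\alpha+\beta}\qquad\text{and}\qquad\frac{w_1-w_0}{w_0}<(1-p)\,\frac{1-\bar b}{\bar b}.
\end{equation}
With three reversals, the same raise hastens annuitization for the poorest retirees, delays it for a second group, hastens it for a third and delays it for a fourth.

The markets constructed in part (iv) have a small Sharpe ratio. The phenomenon does not depend on this.

\begin{theorem}[Three reversals in a given market]\label{every}
Fix a market with $\delta\le\theta^2/2$, let $L=\infty$, and suppose that
\begin{equation}\label{RRA}
1+\alpha(p_1-1)>\frac{n_1}{(n_1-1)|n_2|}.
\end{equation}
For every $\beta$ and $w_0$ there are an exponent $p_2$ satisfying \eqref{regime}, a leverage ratio, a common cap $\bar b$ and a wage $w_1>w_0$ for which $N=3$ almost surely.
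\end{theorem}
\noindent The proof is in Appendix \ref{pf:every}.

\section{Implementation and examples}

We apply the results to the calibration of \cite{GHPJ}:
\[
r=0.035,\quad\theta=0.3,\quad\delta=0.01,\quad\alpha=0.5,\quad p_1=p_2=2,\quad w=100,\quad L=\infty .
\]

\subsection{The three labor models}

Model 1 of \cite{GHPJ} has no labor, model 2 has $(\bar b,\beta)=(0.25,1)$, and model 3 has $(\bar b,\beta)=(0.5,0.5)$. Lowering $\beta$ raises $U_1$, so each model has a better job than the one before, with strictly larger $m$. Formula \eqref{tol} gives the following risk tolerances.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Model&Capped hours&Flexible hours&No work\\
\hline
1&--&--&$\frac23s$ on $(0,\infty)$\\
2&$\frac23(s+25)$ on $(-25,12.5)$&$\frac25(s+100)$ on $(12.5,50)$&$\frac23s$ on $(50,\infty)$\\
3&$\frac23(s+50)$ on $(-50,0)$&$\frac12(s+100)$ on $(0,100)$&$\frac23s$ on $(100,\infty)$\\
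\hline
\end{tabular}
\end{center}

At each $s$ the tolerance is nondecreasing from one model to the next. By Theorem \ref{critical}, each pair of models has exactly one critical wealth. It is the same on almost every path, and this holds for every leverage ratio and annuity rate. Since $\E\tau(x)=d(x)/0.035$, each pair of mean annuitization times also crosses exactly once.

\subsection{The effect of a raise}

In model 3 the cap equals $\alpha/(\alpha+\beta)$. By \eqref{raise}, no raise produces more than one reversal, in any market. In model 2 the cap is below $\alpha/(\alpha+\beta)=1/3$, and $p=0.6$. A raise therefore produces three reversals, for some market, exponent $p_2$ and leverage ratio, exactly when it is smaller than 120\%.

In the calibrated market, $n_1\approx1.4618$ and $n_2\approx-0.6841$. Condition \eqref{RRA} holds there once relative risk aversion over consumption is at least $4.63$.

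\section{Conclusion}

The single critical wealth seen in \cite{GHPJ} is explained by comparative risk aversion: in the threshold regime, a better job that makes the retiree less risk averse over net spending reverses the order of annuitization at most once. With Cobb--Douglas utility, longer hours always have this property. A raise need not, and then the sharp bound is three.

The examples with three reversals come from limiting arguments, and we have not estimated how large the differences in timing are. Our proofs also use constant mortality, which makes the stopping boundaries constant. We leave the count under age-dependent mortality open.

\appendix
\section{Appendix}

One identity is used repeatedly. If $\mathcal AZ=-f$ with $f$ continuous and $Z(d_*)=0$, then on both sides of $d_*$
\begin{equation}\label{voc}
Z(d)=\tfrac12\theta^2Z'(d_*)\,\kappa(d-d_*)-\int_{d_*}^d\kappa(d-\xi)f(\xi)\,d\xi,\qquad
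\kappa(t)=\frac{2\big(e^{(n_1-1)t}-e^{(n_2-1)t}\big)}{\theta^2(n_1-n_2)} .
\end{equation}
Here $\kappa(0)=0$, $\kappa'>0$ and $\kappa(\infty)=\infty$. This gives the following principle.

\begin{itemize}
\item[(P)] Suppose $Z(d_*)=0$, $Z'(d_*)\ge0$ and $f\le0$ on $[d_*,d]$. Then $Z$ is nondecreasing on $[d_*,d]$, and $Z'(d)>0$ unless $Z'(d_*)=0$ and $f\equiv0$ there. If $f\le0$ on $[d_*,\infty)$ and $Z\not\equiv0$ there, then $Z(\infty)=\infty$.
\end{itemize}

\subsection{Proof of Lemma \ref{solve}}\label{pf:solve}

\emph{Construction.} The function $F$ increases strictly on $(0,z]$ and is positive on $[z,\infty)$. So it has a unique zero $\eta_0<z$. For $\eta\in[\eta_0,z]$ and $y\ge\eta$ put
\[
\Phi_\eta(y)=-\frac{2}{\theta^2(n_1-n_2)}\int_\eta^y\big[(y/\xi)^{n_1}-(y/\xi)^{n_2}\big]\bar U(\xi)\frac{d\xi}{\xi}.
\]
Then $v_\eta=g+\Phi_\eta$ solves $(\mathcal L-\rho)v_\eta+G=0$ and agrees with $g$ to first order at $\eta$. The function $x_\eta=-v_\eta'$ is
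\begin{equation}\label{xeta}
x_\eta(y)=I(y)+\frac{2}{\theta^2(n_1-n_2)\,y}\int_\eta^y\big[n_1(y/\xi)^{n_1}-n_2(y/\xi)^{n_2}\big]\bar U(\xi)\frac{d\xi}{\xi}.
\end{equation}
Since $\bar U(y)=O(y)$, we have, uniformly in $\eta\in[\eta_0,z]$ and $y\ge\eta$,
\begin{equation}\label{asy}
x_\eta(y)=\frac{2n_1F(\eta)}{\theta^2(n_1-n_2)}\,y^{n_1-1}+O(1).
\end{equation}

Differentiating the equation for $v_\eta$ shows that $\X_\eta(d)=x_\eta(\eta e^d)$ solves $\mathcal A\X_\eta=-S(\eta e^d)$. Also
\[
x_\eta'(\eta)=I'(\eta)+\frac{2\bar U(\eta)}{\theta^2\eta^2}<0 .
\]
Suppose $\X_\eta'$ has a first zero $d_*$, and let $Z=\X_\eta-\X_\eta(d_*)$. Then $\mathcal AZ=r\X_\eta(d_*)-S(\eta e^d)$ is strictly increasing in $d$, and at $d_*$ it equals $\frac12\theta^2\X_\eta''(d_*)\ge0$. By (P), $\X_\eta$ increases strictly to $\infty$ after $d_*$.

For $\eta=\eta_0$ the profile is bounded by \eqref{asy}, so its derivative never vanishes. Its limit is $-m/r$. Otherwise $\frac12\theta^2\X''+(\delta+\frac12\theta^2)\X'$ would have a nonzero limit, and then so would $\X'$. If $L\ge m/r$ we take $y^*=\eta_0$ and $\bar d=\infty$.

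Let $L<m/r$. By \eqref{asy}, $\min_yx_\eta(y)$ exists and is continuous in $\eta\in(\eta_0,z]$. It is positive at $\eta=z$, by \eqref{xeta}. It is below $-L$ for $\eta$ near $\eta_0$, because $x_{\eta_0}(\infty)<-L$. Choose $y^*\in(\eta_0,z)$ at which it equals $-L$, and let $\bar d$ be the minimizer of $\X_{y^*}$. By the above, $\bar d$ is the first zero of $\X_{y^*}'$.

It remains to show that $\Phi=v-g$ is positive beyond $y^*$. If $\bar d=\infty$, then
\[
(y^{-n_2}\Phi)'=2\theta^{-2}y^{n_1-n_2-1}F(y)>0,
\]
as in \cite{GHPJ}. If $\bar d<\infty$, put $\bar y=y^*e^{\bar d}$. The formula for $\Phi$ gives $\Phi>0$ on $(y^*,z]$, and $\Phi'(\bar y)=L+I(\bar y)>0$. A nonpositive value would thus give a nonpositive local minimum in $(z,\bar y)$. This contradicts $(\mathcal L-\rho)\Phi=-\bar U<0$.

\emph{Verification.} Let $y$ solve $-v'(y)=x$ and put $D_0=\log(y/y^*)$. Define
\[
Q_t=\sup_{t'\le t}(D_0-W_{t'}-\bar d)^+,\qquad D_t=D_0-W_t-Q_t,\qquad Y_t=y^*e^{D_t},
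\]
with $Q=0$ if $\bar d=\infty$. Then $dY=Y(\delta\,dt-\theta\,dB-dQ)$. Moreover
\[
D_t=\min\Big\{D_0-W_t,\ \bar d-\big(W_t-\min_{t'\le t}W_{t'}\big)\Big\},
\]
so \eqref{time} is the first time at which $Y\le y^*$.

For an admissible plan with $J>-\infty$, let
\[
M_t=e^{-\rho t}\big(v(Y_t)+X_tY_t\big)+\int_0^te^{-\rho t'}\Big(u(s_{t'})+|\bar U(Y_{t'})|\one_{\{Y_{t'}<y^*\}}\Big)dt',\qquad t\le\tau .
\]
It\^o's formula applies because $v$ is $C^1$ and piecewise $C^2$. The finite variation part of $dM$ is
\[
e^{-\rho t}\big[u(s_t)-s_tY_t-G(Y_t)\big]dt-e^{-\rho t}Y_t\big(X_t+v'(Y_t)\big)dQ_t .
\]
It is nonpositive, since $v'(Y)=L$ when $Q$ increases. Hence $M_0\ge\E M_{\tau\wedge T_n}$ for bounded localizing times $T_n\uparrow\infty$.

For every $\varepsilon>0$ there is $C_\varepsilon$ with $v(Y)+XY\ge-C_\varepsilon-\varepsilon Y$. If $\bar d=\infty$ this follows from $v'(\infty)=m/r$, and otherwise from the boundedness of $Y$. Also $\E[e^{-\rho T_n}Y_{T_n}]\le y$. So the boundary term on $\{\tau>T_n\}$ has expectation with nonnegative lower limit. Using $g(Y)+XY\ge A(X)$ at $\tau$, and monotone convergence for each remaining term, we obtain
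\begin{equation}\label{gap}
v(y)+xy\ge J+\E\Big[\int_0^\tau e^{-\rho t}|\bar U(Y_t)|\one_{\{Y_t<y^*\}}dt+e^{-\rho\tau}\Phi(Y_\tau)\one_{\{\tau<\infty\}}\Big].
\end{equation}

If $x\ge x^*$, immediate annuitization attains $v(y)+xy$. If $x<x^*$, take $\tau=\tau(x)$, $s_t=S(Y_t)$ and $\pi_t=-(\theta/\sigma)\X'(D_t)$. By \eqref{profile} and the boundary condition at $\bar d$, wealth is $X_t=\X(D_t)$. This plan is admissible, and $M$ is a local martingale. The function $v(y)-yv'(y)$ is nonincreasing and equals $A(x^*)<0$ at $y^*$. So the boundary term on $\{\tau>T_n\}$ is negative, and letting $n\to\infty$ gives $J\ge v(y)+xy$. The plan is optimal.

For any optimal plan the expectation in \eqref{gap} vanishes. Its second term forces $\tau\ge\tau(x)$. Its first term forces $\tau\le\tau(x)$, because $Y$ enters $(0,y^*)$ immediately after $\tau(x)$. \qed

\subsection{Proof of Theorem \ref{count}}\label{pf:count}

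By Lemma \ref{solve}, $V_i>A$ on $(0,x_i^*)$ and $V_i=A$ on $[x_i^*,\infty)$. Since $V_1\ge V_0$, we get $x_1^*\ge x_0^*$. On $\D=[0,\bar d_0\wedge\bar d_1]$ define
\[
\Delta=\X_1-\X_0,\qquad f(d)=S_1(y_1^*e^d)-S_0(y_0^*e^d).
\]
Then $\Delta$ is bounded, $\mathcal A\Delta=-f$ and $\Delta(0)\ge0$.

\emph{Step 1: from times to profiles.} On almost every path we construct a nonincreasing map $\chi$ from wealth levels to $\D$ such that $\Delta(\chi(x))<0$ when retiree $1$ is first at $x$, and $\Delta(\chi(x))>0$ when retiree $0$ is first.

If $d_1(x)<d_0(x)$, then $\X_1(d_1(x))\le x=\X_0(d_0(x))<\X_0(d_1(x))$. The same holds with the indices exchanged. So when the two distances differ, $\Delta(d_0\wedge d_1)$ has the sign of $d_1-d_0$.

If $\bar d_0=\bar d_1$, both times are the same nondecreasing function of the distance, and $\chi=d_0\wedge d_1$ works.

Suppose $\bar d_1<\bar d_0$; the other case is symmetric. Then $R(\bar d_1)<R(\bar d_0)$ and $\Delta(\bar d_1)=-L-\X_0(\bar d_1)<0$. Let $\Xi=\max_{t\le R(\bar d_1)}W_t$.
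\begin{itemize}
\item If $d_0(x)>\Xi$, then $\tau_1\le R(\bar d_1)<\tau_0$. Put $\chi(x)=\bar d_1$.
\item If $d_0(x)\le\Xi$, then $\tau_i=T(d_i(x))\wedge R(\bar d_1)$ for both $i$. Put $\chi(x)=d_0(x)\wedge d_1(x)$.
\end{itemize}
This map has the required properties.

\emph{Step 2: from profiles to spending.} We claim that every component of $\{\Delta\ne0\}$ not containing $0$ has a point at which $f$ has the same strict sign as $\Delta$.

Suppose $\Delta>0$ and $f\le0$ on such a component. Apply (P) at its left endpoint. Then $\Delta'>0$ on the component, and the component is bounded because $\Delta$ is. So it contains a finite right endpoint of $\D$. At that point $\Delta>0$ forces $\bar d_0<\bar d_1$, and hence $\Delta'=\X_1'<0$. This is a contradiction. Negative components are treated symmetrically.

\emph{Step 3: counting.} Let $\lambda=y_1^*/y_0^*$ and $s=S_0(y_0^*e^d)$. Then $f(d)=S_1(\lambda u_0'(s))-S_1(u_1'(s))$, so
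\begin{equation}\label{sign}
\operatorname{sign}f(d)=\operatorname{sign}\big(\Lambda(s)-\lambda\big).
\end{equation}
Suppose that along $2j+2$ decreasing wealth levels the first retiree is $1,0,\dots,1,0$. By Step 1, $\Delta$ takes the signs $-,+,\dots,-,+$ at increasing points. None of their components contains $0$, since $\Delta(0)\ge0$. By Step 2 and \eqref{sign}, there are $s_1>\dots>s_{2j+2}$ with $\Lambda(s_{2i-1})<\lambda<\Lambda(s_{2i})$.

Each of the $j+1$ intervals $[s_{2i},s_{2i-1}]$ must meet one of the $j$ exceptional intervals, on which $\Lambda$ is nonincreasing. No exceptional interval meets two of them, since it would then contain some $[s_{2i+1},s_{2i}]$, across which $\Lambda$ rises. So no such sequence of wealth levels exists. Every alternating sequence of $2j+3$ levels contains one, and therefore $N\le2j+1$. The case $j=0$ also gives the last assertion. \qed

\subsection{Proof of Theorem \ref{critical}}\label{pf:critical}

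Effectiveness gives $\Delta(0)>0$, and $\Delta<0$ near the right end of $\D$. So $\Delta$ has a zero. By \eqref{sign}, there is $d_f\in[0,\infty]$ with $f\ge0$ before $d_f$ and $f\le0$ after it.

Suppose $\Delta(d_*)=\Delta'(d_*)=0$. If $d_*\le d_f$, then \eqref{voc} gives $\Delta(0)\le0$. If $d_*\ge d_f$, it gives $\Delta\ge0$ to the right of $d_*$. Both are false, so every zero is simple. By Step 2 above, $\Delta$ cannot be positive after being negative. The zero is therefore unique. It follows that $d_1<d_0$ below $\hat x$, and $d_1>d_0$ on $(\hat x,x_1^*)$.

The function $T$ is strictly increasing as long as it is finite. This settles the case $\bar d_1=\infty$.

Let $\bar d_1<\infty$, so that $0<\Xi\le\bar d_1$ a.s. If $x<\hat x$, then $d_1<d_0$ and $\bar d_1<\bar d_0$, so retiree $1$ is first. If $x<\X_0(\Xi)$, she is first by Step 1. If $\hat X<x<x_1^*$, then $d_0<\Xi$ and $d_0<d_1$, so
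\[
\tau_0=T(d_0)<T(d_1)\wedge R(\bar d_1)=\tau_1 .
\]

For $x>\hat x$, Step 1 shows that both events in \eqref{law} equal $\{\Xi<d\}=\{R(\bar d_1)<T(d)\}$, where $d=d_0(x)<\bar d_1$. This is the event that $W$ goes strictly below $d-\bar d_1$ before reaching $d$. Optional stopping for $e^{-\zeta W}$, or for $W$ if $\zeta=0$, gives its probability. \qed

\subsection{Proof of Corollary \ref{hours}}\label{pf:hours}

By strict concavity, the optimal labor rates $b_i(s)$ are continuous and $b_0=b_1\wedge\bar b_0$. Each $u_i$ is concave and is locally the maximum of a family bounded in $C^2$. So $u_i'$ and $\Lambda$ are locally Lipschitz. On $\{b_1\le\bar b_0\}$ we have $\Lambda=1$.

Consider the open set $\{b_1>\bar b_0\}$. The function $s'\mapsto U_1(s'+wb_1(s),1-b_1(s))$ touches $u_1$ from below at $s$. So for almost every $s$, $-u_1'/u_1''$ is at least $-\partial_cU_1/\partial_{cc}U_1$ at labor rate $b_1(s)$. By hypothesis this is at least its value at $\bar b_0$, which is $-u_0'/u_0''$. Hence $\Lambda'\ge0$ almost everywhere. \qed

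\subsection{Proof of Lemma \ref{CD}}\label{pf:CD}

For fixed $b$, $U_1(c,1-b)-y(c-wb)$ is maximal at $c=c(y,b)$, with value $y[wb-c(y,b)/a]$. Since $\partial_bc=aP$, this value has derivative $y(w-P)$ in $b$. So the retiree works exactly those hours $b\le\bar b$ for which $P(y,b)<w$. This gives \eqref{G} and \eqref{S}. Formula \eqref{scale} follows from $c(\lambda y,b)=\omega c(y,b)$.

At given $s$, optimal consumption is
\begin{equation}\label{cons}
c=\max\Big\{s,\ \min\Big\{\frac{\alpha(s+w)}{\alpha+\beta},\ s+m\Big\}\Big\}.
\end{equation}
Substitution in $U_1$ gives \eqref{tol} and Assumption \ref{ass}(i). By \eqref{K}, \eqref{G} and $a<q$, the function $\bar U(y)/y^a$ increases strictly from a negative constant to $\infty$, and $\bar U(y)=O(y)$. Since $a<n_1$, we have $F(0+)=-\infty$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

\emph{Part (i).} Outside finitely many points, $(\log\Lambda)'=1/\T_0-1/\T_1$. In terms of \eqref{cons}, the tolerance is $(p/a)(1-a)c$ with flexible hours and $(1-a)c$ otherwise. We have $p>a$, and \eqref{cons} gives $c_1\ge c_0$ at each $s$.

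So $\T_1<\T_0$ requires that retiree $0$ have flexible hours and that retiree $1$ not have them. As $\tilde s_1\ge\tilde s_0$, retiree $1$ is then capped. Thus $\{\T_1<\T_0\}$ is the set where
\[
\bar s_0<s<\min\{\bar s_1,\tilde s_0\}\qquad\text{and}\qquad(1-a)(s+m_1)<(1-p)(s+w_0).
\]
Since $1-a>1-p$, this is an interval with left endpoint $\bar s_0$. It is nonempty exactly when $\bar s_0<\min\{\bar s_1,\tilde s_0\}$ and the second inequality holds at $s=\bar s_0$. Using $p/a-1=(1-p)\beta/\alpha$, these conditions become \eqref{star}. Apply Theorem \ref{count} with $j=1$ if \eqref{star} holds, and with $j=0$ otherwise.

\emph{Part (ii), equal thresholds.} Suppose $x_1^*=x_0^*$. Since $G_1\ge G_0$, formula \eqref{xeta} gives $\Delta\ge0$. Since $S_1\le S_0$, we have $f\le0$, and Step 2 of Appendix \ref{pf:count} gives $\Delta\equiv0$. Hence $\bar d_1=\bar d_0$ and $\tau_1\equiv\tau_0$. The common value $\bar d$ is finite because $m_1\ne m_0$, so $L<m_0/r$.

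By \eqref{xeta}, $G_1=G_0$ up to $\bar y=y^*e^{\bar d}$. Also $S_1(\bar y)=-rL-\frac12\theta^2\X_1''(\bar d)\le0$, so retiree $1$ works at $\bar y$. Formula \eqref{G} then forces $w_1=w_0$.

\emph{Part (ii), unequal thresholds.} Now $\lambda=y_1^*/y_0^*<1$ and $\omega=\lambda^{a-1}>1$. We compare retiree $1$ with a rescaled copy of retiree $0$. Put
\[
\Gamma=\X_1-\omega\X_0,\qquad\psi(y)=v_1(y)-\lambda^av_0(y/\lambda),\qquad h=G_{w_1,\bar b_1}-G_{\omega w_0,\bar b_0}.
\]
For $y=y_1^*e^d$ with $d\in\D$, \eqref{scale} gives
\[
\psi'(y)=-\Gamma(d),\qquad(\mathcal L-\rho)\psi=-h,\qquad\mathcal A\Gamma(d)=h'(y).
\]

We first show that $h'\le0$ before some point of $[0,\infty]$ and $h'\ge0$ after it. If $\omega w_0\le w_1$, then $h'\ge0$ by Lemma \ref{CD}. Let $\omega w_0>w_1$. As long as $P(y,\bar b_0)\ge w_1$, we have $S_{w_1,\bar b_1}=S_{w_1,\bar b_0}\ge S_{\omega w_0,\bar b_0}$, so $h'\le0$. For larger $y$, \eqref{S} gives
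\[
h'(y)=-(\omega w_0-w_1)\bar b_0+\int_{\bar b_0}^{\bar b_1}(w_1-aP)\one_{\{P<w_1\}}\,db,
\]
which is nondecreasing in $y$. This proves the claim. Let $d_h\in[0,\infty]$ be the distance corresponding to the switching point, with $d_h=0$ if that point lies below $y_1^*$.

At $y_1^*$ we have $(\psi,\psi')=(1-\lambda^{a-q})(g,g')$. Both entries are positive, since $a<q$. As $h(0+)=0$, we have $h\le0$ up to the switching point. A first zero of $\psi'$ in that range would have $\psi>0$ and $\psi''\le0$, contradicting $(\mathcal L-\rho)\psi\ge0$. So $\Gamma<0$ on $\D\cap[0,d_h]$.

Suppose $\Gamma$ has a first zero $d_*>d_h$. If $\Gamma'(d_*)=0$, then \eqref{voc} gives $\Gamma(d_h)\ge0$, which is false. So $\Gamma'(d_*)>0$. By (P), $\Gamma'>0$ from $d_*$ on, and $\Gamma$ is unbounded if $\D$ is. There are two consequences.
\begin{itemize}
\item We cannot have $\bar d_0\le\bar d_1$ with $\bar d_0$ finite. For then $\Gamma(\bar d_0)\ge(\omega-1)L\ge0$, while $\Gamma'(\bar d_0)=\X_1'(\bar d_0)\le0$. So the better job is effective.
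\item If $\bar d_0=\bar d_1=\infty$, the bounded function $\Gamma$ has no zero, so
\begin{equation}\label{below}
\X_1<\omega\X_0\quad\text{on }[0,\infty).
\end{equation}
\end{itemize}

\emph{Part (iii).} The hypothesis makes $\tau_1$ finite for all $x$, almost surely. Retiree $0$ is first on $[x_0^*,x_1^*)$, and nobody is first above that interval. At the lowest feasible wealth levels retiree $1$ is first. Indeed, if $\bar d_1<\bar d_0$, then $d_0(x)>\bar d_1\ge\Xi$ there. If both are infinite, then $d_0(x)\to\infty$ as $x\downarrow-m_0/r$, while $d_1(x)$ stays bounded. Hence $N$ is odd.

This also proves the last assertion for $L=0$. If $L\ge m_1/r$ and $x\le0$, then \eqref{below} gives $\X_1(d_0(x))<\omega x\le x$, so $d_1(x)<d_0(x)$.

\emph{Part (iv).} We use the following criterion, for $L=\infty$ and $\delta\le\theta^2/2$:
\begin{equation}\label{crit}
\Delta(d')<0<\Delta(d'')\ \text{ for some }d'<d''\qquad\Longrightarrow\qquad N=3\ \text{ a.s.}
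\end{equation}
To see it, note that at $x=\X_0(d)$ the sign of $\tau_1-\tau_0$ is that of $\Delta(d)$. Together with the two extreme ranges in part (iii), this gives $N\ge3$. Part (i) gives equality.

Assume \eqref{star}. Then $\bar s_0>0$. Indeed $\bar s=w[\alpha(1-\bar b)/\beta-\bar b]$, so $\bar s_0\le0$ would imply $\bar s_1\le\bar s_0$. Choose $s^\circ$ in the open interval on which $\Lambda$ decreases strictly, and put
\[
\lambda=\Lambda(s^\circ),\qquad y^\circ=u_0'(s^\circ),\qquad\omega=\lambda^{a-1}.
\]
Since $S_1\le S_0$, we have $\Lambda\le1$, and so $\lambda<1$. We shall choose the annuity and the market so that $y_1^*/y_0^*$ is close to $\lambda$.

At $s^\circ$ retiree $1$ is capped and retiree $0$ has flexible hours. Their leisure and consumption therefore satisfy $l_1<l_0$, $c_1\le\tilde s_1l_1$ and $c_0=\tilde s_0l_0$. From
\[
\lambda=(c_1/c_0)^{-1/(1-a)}(l_1/l_0)^{-\beta(p_1-1)}
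\]
we get $\omega<c_1/c_0<w_1/w_0$. Retiree $1$ works at $\lambda y^\circ=u_1'(s^\circ)$, so \eqref{G} and \eqref{scale} give
\[
G_1(\lambda y^\circ)>G_{\omega w_0,\bar b_0}(\lambda y^\circ)=\lambda^aG_0(y^\circ).
\]
Fix $q\in(a,1)$ so close to $a$ that $G_1(\lambda y^\circ)>\lambda^qG_0(y^\circ)$. For small $y$ nobody works, and $G_1(\lambda y)=\lambda^aG_0(y)<\lambda^qG_0(y)$. So $G_1(\lambda z_0)=\lambda^qG_0(z_0)$ for some $z_0\in(0,y^\circ)$.

We have $G_0(z_0)<0$, because $G_0(0+)=0$ and $S_0>s^\circ>0$ on $(0,y^\circ)$. Put $K=-G_0(z_0)z_0^{-q}>0$. Then $\bar U_0$ vanishes at $z_0$ and $\bar U_1$ vanishes at $z_1=\lambda z_0$.

Now fix $r$, put $\delta=\theta^2/2$, and let $\theta\to0$, adjusting $\nu$ to keep $K$ fixed. Then $n_1\to\infty$ and $n_1\eta^{n_1}F_i(\eta)\to\bar U_i(\eta)$, so $y_i^*\to z_i$. By \eqref{K}, $x_i^*$ stays bounded. Let $\varsigma$ be the first zero of $Z_t=d+\theta^2t+\theta B_t$. Since $\X_i$ is bounded, \eqref{profile} and dominated convergence give, for $d>0$,
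\[
\X_i(d)=\E\Big[\int_0^\varsigma e^{-rt}S_i(y_i^*e^{Z_t})\,dt+e^{-r\varsigma}x_i^*\Big]\longrightarrow\frac{S_i(z_ie^d)}r .
\]
As in \eqref{sign}, the limit of $\Delta(d)$ has the sign of $\Lambda(S_0(z_0e^d))-\lambda$. This is negative for $z_0e^d$ slightly below $y^\circ$ and positive slightly above. So \eqref{crit} applies for small $\theta$. \qed

\subsection{Proof of Theorem \ref{every}}\label{pf:every}

We verify \eqref{crit} with $\bar b_0=\bar b_1=\varepsilon$ and $w_1=w_0+\varepsilon$. We first let $\varepsilon\to0$ and then choose the annuity. Define
\[
H(t)=\frac{2\min\{e^{(n_1-1)t},e^{(n_2-1)t}\}}{\theta^2(n_1-n_2)},\qquad\mathcal G(d,\xi)=H(d-\xi)-e^{(n_2-1)d}H(-\xi).
\]
Then $\mathcal G$ is the Dirichlet Green function of $-\mathcal A$ on $(0,\infty)$. As $\Delta$ and $f$ are bounded,
\begin{equation}\label{green}
\Delta(d)=(x_1^*-x_0^*)e^{(n_2-1)d}+\int_0^\infty\mathcal G(d,\xi)f(\xi)\,d\xi .
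\end{equation}
Put $\Psi(t)=r\big[H(t)+\int_{-\infty}^tH\big]$, a bounded function. Using $r=\frac12\theta^2(n_1-1)(1-n_2)$, we find
\[
\Psi(t)=1+\frac{(n_1-1)|n_2|}{n_1-n_2}e^{(n_2-1)t}\quad(t\ge0),\qquad\frac{\Psi'(0+)}{\Psi(0)}=-\frac{(n_1-1)|n_2|}{n_1}.
\]
Condition \eqref{RRA} says that $e^{(1-a)t}\Psi(t)$ has negative right derivative at $0$. Fix $t_1>0$ and $C$ with
\begin{equation}\label{C}
e^{(1-a)t_1}\Psi(t_1)<C<\Psi(0).
\end{equation}

\emph{The shift of the boundary.} Define $\tilde y$ by $P(\tilde y,0)=w_0$. Let $y^*$, $x^*$, $\bar U$ and $F$ refer to a retiree with $\bar b=0$, and put $c^*=c(y^*,0)$. The equation $F(y^*)=0$ reads
\[
K(y^*)^{q-1}=\frac{c^*(n_1-q)}{a(n_1-a)} .
\]
Given $q\in(a,1)$ and $\tilde d>0$, we can therefore choose $\nu$ so that $y^*=\tilde ye^{-\tilde d}$. The same equation gives
\[
\bar U(y^*)=-\frac{y^*c^*(q-a)}{a(n_1-a)},\qquad\frac{x^*}{c^*}=\frac{q(n_1-q)}{a(n_1-a)|n(q)|}.
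\]

By \eqref{G}, $G_1(y)-G_0(y)=\varepsilon^2y\varphi_\varepsilon(y)$ with $0\le\varphi_\varepsilon\le1$. As $\varepsilon\to0$, $\varphi_\varepsilon\to\one_{(\tilde y,\infty)}$ locally uniformly away from $\tilde y$. Also $F_i\to F$, so $y_i^*\to y^*$. Subtracting $F_0(y_0^*)=0$ from $F_1(y_1^*)=0$ gives
\[
0=\int_{y_1^*}^{y_0^*}\bar U_0(y)y^{-n_1-1}dy+\varepsilon^2\int_{y_1^*}^\infty\varphi_\varepsilon(y)y^{-n_1}dy .
\]
Therefore
\[
\frac{c^*}{\varepsilon^2}\log\frac{y_0^*}{y_1^*}\longrightarrow\Theta:=\frac{a(n_1-a)\,e^{-(n_1-1)\tilde d}}{(n_1-1)(q-a)},\qquad\frac{x_1^*-x_0^*}{\varepsilon^2}\longrightarrow(1-q)\frac{x^*}{c^*}\,\Theta .
\]

\emph{The limiting profile.} Split $f=f_a+f_b$, where
\[
f_a(\xi)=S_0(y_1^*e^\xi)-S_0(y_0^*e^\xi),\qquad f_b(\xi)=(S_1-S_0)(y_1^*e^\xi).
\]
The function $-yS_0'(y)=\T_0(S_0(y))$ is bounded on $[y^*/2,\infty)$, uniformly for small $\varepsilon$. It tends to $(1-a)c(y,0)$ locally uniformly away from $\tilde y$. So $f_a/\varepsilon^2\to(1-a)\Theta e^{(a-1)\xi}$ boundedly, for $\xi\ne\tilde d$. Since $\mathcal Ae^{(a-1)d}=n(a)e^{(a-1)d}$,
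\[
\varepsilon^{-2}\int_0^\infty\mathcal Gf_a\,d\xi\longrightarrow\frac{(1-a)\Theta}{|n(a)|}\big(e^{(a-1)d}-e^{(n_2-1)d}\big).
\]
Next, $f_b=-\varepsilon^2(1+\partial_\xi)\varphi_\varepsilon(y_1^*e^\xi)$. We integrate by parts, using $\mathcal G(d,0)=\mathcal G(d,\infty)=0$:
\[
-\varepsilon^{-2}\int_0^\infty\mathcal Gf_b\,d\xi\longrightarrow\int_{\tilde d}^\infty(\mathcal G-\partial_\xi\mathcal G)\,d\xi=\frac{\Psi(d-\tilde d)-e^{(n_2-1)d}\Psi(-\tilde d)}r .
\]
Inserting these limits in \eqref{green}, we obtain
\begin{equation}\label{limit}
\lim_{\varepsilon\to0}\frac{r\Delta(d)}{\varepsilon^2}=\frac{r(1-a)\Theta}{|n(a)|}e^{(a-1)d}-\Psi(d-\tilde d)+O(1+\Theta)\,e^{(n_2-1)d}.
\end{equation}
The implied constant is uniform in $d$, in $\tilde d$, and in $q$ near $a$.

\emph{The choice of annuity.} For $q$ near $a$, choose $\tilde d$ so that $r(1-a)\Theta e^{(a-1)\tilde d}/|n(a)|=C$. As $q\downarrow a$ we have $\tilde d\to\infty$ and $\Theta=O(e^{(1-a)\tilde d})$. At $d=\tilde d+t$ with $t\ge0$, the right side of \eqref{limit} is then
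\[
Ce^{(a-1)t}-\Psi(t)+O\big(e^{(n_2-a)\tilde d}\big).
\]
By \eqref{C}, for $q$ close enough to $a$ this is negative at $t=0$ and positive at $t=t_1$. Fix such a $q$, and then take $\varepsilon$ small. We get $\Delta(\tilde d)<0<\Delta(\tilde d+t_1)$, and \eqref{crit} gives $N=3$ almost surely. \qed

\end{document}
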